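\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}

\title{A Pigeonhole Proof of the Cost of Parallelizing Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Lyu, Wu and Yang for parallel boosting. It says that boosting a weak learner of advantage $\gamma$ and VC dimension $d$ takes either $\Omega(1/\gamma^2)$ rounds or $\exp(\Omega(d))$ queries. We make two contributions.
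\begin{itemize}
\item We give a short proof from first principles. The original argument sorts queries into spread and concentrated ones, and treats them with Hoeffding's inequality and Montgomery-Smith's theorem on Rademacher sums. We replace the case distinction and both tools by one counting identity.
\item The same proof removes the restriction to $O(d/\gamma^2)$ rounds and gives explicit constants. It also yields the known lower bounds on the trade-off between rounds and queries, including that of da Cunha, H{\o}gsgaard and Larsen.
\end{itemize}
The identity comes from coupling a noisy copy of the target with a few uniformly random hypotheses so that, on every query, one of them has advantage $\gamma$.
\end{abstract}

\section{Introduction}

Boosting turns a learner that barely beats random guessing into one that is almost always right \cite{Sch90}. When the weak learner has advantage $\gamma$, \textsc{AdaBoost} \cite{FS97} reaches any fixed accuracy after $O(1/\gamma^2)$ calls. Each call uses a reweighting of the data computed from the earlier answers, so the calls must be made one after another. It is natural to ask whether fewer rounds suffice if each round may contain many calls.

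\paragraph{Impossibility of slight parallelization.}
Karbasi and Larsen \cite{KL24} proved that going well below $1/\gamma$ rounds requires exponentially many calls. Lyu, Wu and Yang \cite{LWY24} raised this threshold to the optimal order $1/\gamma^2$. Their main theorem is the following.

\begin{theorem}[Theorem 5 of \cite{LWY24}, rephrased]\label{thm:lwy}
For some universal $c_{\mathrm{lb}}>0$, the following holds for all $0<\gamma<1/2$ and $d,m\ge1$. Suppose a booster draws $m$ samples and makes $p$ rounds of at most $t$ queries, where
\[
p\le \min\{c_{\mathrm{lb}}d/\gamma^2,\ e^{c_{\mathrm{lb}}d}\}
\qquad\text{and}\qquad t\le e^{c_{\mathrm{lb}}d}.
\]
Then on a domain of size $2m$ one can find a class of VC dimension at most $d/c_{\mathrm{lb}}$, a realizable distribution and a $\gamma$-weak learner for which the booster has expected loss at least $\exp(-O(p\gamma^2+1))$.
\end{theorem}

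The constant in $O(\cdot)$ is absolute as long as $\gamma$ stays away from $1/2$. This qualification is implicit in \cite{LWY24}, whose proof concerns small $\gamma$, and it cannot be dropped (Remark~\ref{rem:half}).

\subsection{Our Results}

\paragraph{An elementary proof.}
We prove Theorem~\ref{thm:lwy} without using any outside result. In the range of interest, the statement we obtain is this.

\begin{theorem}[Special case of Theorem~\ref{thm:main}]\label{thm:informal}
Let $0<\gamma\le1/10$. Every booster that makes $p$ rounds of at most $t$ queries has expected loss at least $\frac1{24}e^{-66p\gamma^2}$ on some instance whose $\gamma$-weak learner uses at most $5p^3t$ hypotheses.
\end{theorem}

For example, reaching expected loss $0.01$ on all classes of VC dimension at most $d$ requires $p\ge 1/(50\gamma^2)$ or $5p^3t>2^d$. The range $\gamma\le1/10$ contains every advantage for which the construction of \cite{LWY24} is defined. Appendix~\ref{app:large} covers the remaining values of $\gamma$.

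\paragraph{Trade-off between parallelism and total work.}
Grouping the stages of the construction shows that a booster with small expected loss $\eps$ must satisfy
\[
p\Bigl(1+\frac{\ln t}{d}\Bigr)=\Omega\Bigl(\min\Bigl\{e^{d/20},\ \frac{\ln(1/\eps)}{\gamma^2}\Bigr\}\Bigr)
\]
for $\gamma\le1/10$ and $d\ge13$. This recovers the trade-off lower bounds of \cite{LWY24} and \cite{CHL24}; see Section~\ref{sec:tradeoff}. We do not revisit the algorithms in those papers.

\subsection{Related Works}

\paragraph{Lower bounds for boosting.}
The hard instance we use is that of Lyu, Wu and Yang, with different parameters. Our contribution is its analysis. Answering queries with noisy copies of a random target goes back to Freund \cite{Fre95} and, for a restricted kind of parallel booster, to Long and Servedio \cite{LS11}. Karbasi and Larsen \cite{KL24} added uniformly random hypotheses to deal with concentrated queries, and used a weak learner that returns the first valid entry of a list. Appendix~\ref{app:large} adapts their idea of hiding the labels on a random set.

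Da Cunha, H{\o}gsgaard and Larsen \cite{CHL24} built on these works to determine the trade-off up to logarithmic factors. Their lower bound already has no condition $p=O(d/\gamma^2)$. More recently, Prairie and Tan \cite{PT26} showed that far fewer calls suffice for concept classes closed under XOR. Their booster runs the weak learner on a different target function, so it lies outside the present model.

\paragraph{Colorings and two-point tests.}
Realizing several dependent Bernoulli vectors through one random coloring, and then applying the pigeonhole principle, is a familiar device for weighted sums. A recent instance appears in \cite[Section 5.2]{Bern26}. Our bound on the chance of guessing a label uses Le Cam's inequality (see \cite[Chapter 2]{Tsy09}), whose one-line proof we include.

\subsection{Our Techniques}

\paragraph{Review of the previous proof.}
In \cite{LWY24} the target $c$ is a random function. For each round, the weak learner holds one noisy copy $a$ of $c$, with bias $\Theta(\gamma)$, and $N=2^{\Theta(d)}$ uniformly random hypotheses, which we call \emph{decoys}. A round therefore reveals only one slightly biased coin toss about each unseen label.

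The difficult step is to show that these hypotheses answer any fixed query except with probability $\exp(-\Omega(d))$. For this, \cite{LWY24} sorts the weights of the query and adds the $\ell_1$ norm of the largest $d$ to $\sqrt d$ times the $\ell_2$ norm of the others. If the result is small, Hoeffding's inequality shows that $a$ works. If it is large, the lower tail estimate of Montgomery-Smith \cite{MS90} shows that some decoy works. The threshold, the bias and $N$ are then tuned to the constants in that estimate.

\paragraph{Comparing the two probabilities.}
We estimate neither probability. Let $q$ be the chance that a single decoy answers the query, and let $a$ be correct at each point with probability $\frac12+\frac1{2k}$, where $\gamma\le\frac{1}{4k+2}$. A random coloring with $2k$ colors couples $a$ with $k+1$ uniformly random hypotheses so that one of them always answers the query. Hence $a$ fails with probability at most $(k+1)q$. The chance that $a$ and $N$ independent decoys all fail is then at most
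\[
(k+1)\,q\,(1-q)^N\le \frac{k+1}{eN},
\]
whatever $q$ may be. The factor $k+1$ is affordable, because against $p$ rounds we never need $k>p+1$.

\paragraph{Fixing the test point first.}
The proof in \cite{LWY24} subtracts the probability of an unanswered query from the final loss, which is why it needs $p=O(d/\gamma^2)$. We first fix the values of all hypotheses at a test point outside the sample. No query puts weight on that point, so the bound on unanswered queries survives this conditioning, and they cost only a factor of two.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. A hypothesis is a function from a finite domain $\calX$ to $\{\pm1\}$. For a target $c$ and a distribution $Q$ on $\calX$, the loss of $h$ is $\loss_Q(h)=\Pr_{x\sim Q}[h(x)\ne c(x)]$. We identify $Q$ with the distribution of the labeled point $(x,c(x))$. It is realizable for any class that contains $c$. The VC dimension of a finite class $\calH$ is at most $\log_2|\calH|$.

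\subsection{Weak Learners and Boosting}

The model is that of \cite{LWY24}.

\paragraph{Weak learner.}
We say that $h$ \emph{answers} $Q$ if $\loss_Q(h)\le\frac12-\gamma$. A $\gamma$-weak learner for $\calH$ is an oracle $\calW$ that receives a distribution on labeled points and returns a member of $\calH$ that answers it, whenever there is one.

\paragraph{Booster.}
A booster $\calA$ is a randomized algorithm that receives a sample $S$ of $m$ independent labeled points from an unknown distribution $\calD$. It has \emph{parallel complexity} $(p,t)$ if it calls $\calW$ in $p$ rounds, with at most $t$ simultaneous queries in each. Every query is a distribution supported on $S$. The booster does not know $\calH$, but it may evaluate the returned hypotheses anywhere in $\calX$, and its computation is unrestricted. Its output $\calA^{\calW}(S)$ is an arbitrary hypothesis.

\section{Lower Bound Against Slight Parallelization}

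We prove the following explicit form of the lower bound.

\begin{theorem}\label{thm:main}
Let $0<\gamma<1/2$, let $m,p,t$ be positive integers, and let $\calA$ be a booster with $m$ samples and parallel complexity $(p,t)$. On a domain of size $2m$ there are a class $\calH$ with $|\calH|\le64p^3t^2$, a realizable distribution $\calD$ and a $\gamma$-weak learner $\calW$ for $\calH$ such that
\[
\Ex_{S\sim\calD^m,\calA}\bigl[\loss_\calD(\calA^\calW(S))\bigr]\ge\frac1{24}\exp(-K_\gamma\, p\gamma^2),
\qquad
K_\gamma=\begin{cases}66&\text{if }\gamma\le1/10,\\ 800/(1-2\gamma)&\text{if }\gamma>1/10.\end{cases}
\]
For $\gamma\le1/10$ one can take $|\calH|\le5p^3t$.
\end{theorem}

If $d\ge1$ and $p,t\le e^{d/8}$, then $\log_2|\calH|\le6+d\le8d$. So Theorem~\ref{thm:lwy} follows with $c_{\mathrm{lb}}=1/8$, and its assumption $p\le c_{\mathrm{lb}}d/\gamma^2$ is not needed.

\subsection{Construction of Hard Instances}

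\paragraph{The learning task.}
Let $\calX=[2m]$, let the target $c\colon\calX\to\{\pm1\}$ be uniformly random, and let $\calD$ be uniform on $\calX$.

\paragraph{Weak learner and hypothesis class.}
We prepare one random list of hypotheses for each round.

\begin{definition}[Stage]
A \emph{stage} is specified by two distributions $P_{+1},P_{-1}$ on $\{\pm1\}^M$. Given $c$, it is the list $h_1,\dots,h_M$ obtained by drawing the \emph{column} $(h_1(x),\dots,h_M(x))$ from $P_{c(x)}$, independently for each $x\in\calX$. Its \emph{overlap} is
\[
\rho=\sum_{v}\sqrt{P_{+1}(v)P_{-1}(v)}.
\]
Its \emph{miss probability} is the supremum, over fixed $c$ and $Q$, of the probability that no $h_j$ answers $Q$.
\end{definition}

Overlaps multiply when we take products of distributions, since the sum factors.

Given $c$, draw $p$ independent copies $\calH^{(1)},\dots,\calH^{(p)}$ of a stage. The class $\calH$ consists of their members and $c$. The weak learner $\calW$ scans the list $\calH^{(1)},\dots,\calH^{(p)},c$ and returns the first hypothesis that answers the query. Thus $\calD$ is realizable and $\calW$ is a $\gamma$-weak learner for $\calH$.

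Our main example is the \emph{coin stage} with integer parameters $k\ge2$ and $N\ge1$. It contains a hypothesis $a$ that agrees with $c$ independently at each point with probability $\frac{k+1}{2k}$. It also contains $N$ uniformly random decoys, independent of each other and of $a$ and $c$. Each decoy contributes a factor $1$ to the overlap, so
\[
\rho=2\sqrt{\frac{k+1}{2k}\cdot\frac{k-1}{2k}}=\sqrt{1-1/k^2}.
\]

\paragraph{Proof outline.}
Two claims, proved in the next two subsections, give the theorem. The first says that a coin stage rarely misses.

\begin{claim}\label{claim:miss}
If $\gamma\le\frac1{4k+2}$, the coin stage has miss probability at most $\frac{k+1}{2N}$.
\end{claim}

The second says that any stage that rarely misses yields a lower bound.

\begin{claim}\label{claim:loss}
Suppose the stage has overlap $\rho$ and miss probability at most $\frac1{2pt}$. Then for some outcome of $c,\calH^{(1)},\dots,\calH^{(p)}$, the expected loss of $\calA$ is at least $\rho^{2p}/16$.
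\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma\le1/10$; for larger $\gamma$ see Appendix~\ref{app:large}. Use the coin stage with
\[
k=\min\Bigl\{p+1,\ \Bigl\lfloor\frac1{4\gamma}-\frac12\Bigr\rfloor\Bigr\}\ge2,
\qquad N=(k+1)pt\le3p^2t.
\]
Then $|\calH|\le p(N+1)+1\le5p^3t$. By Claim~\ref{claim:miss} the miss probability is at most $\frac1{2pt}$. Claim~\ref{claim:loss} gives an instance with expected loss at least
\[
\frac1{16}\Bigl(1-\frac1{k^2}\Bigr)^p\ge\frac1{16}\exp\Bigl(-\frac{4p}{3k^2}\Bigr),
\]
where we used $1-u\ge e^{-4u/3}$ for $0\le u\le1/4$. If $k=p+1$, then $p/k^2\le1/4$. Otherwise $\frac1{4\gamma}<k+\frac32\le\frac{7k}4$, so $p/k^2\le49p\gamma^2$. In both cases the loss is at least $\frac1{16}e^{-1/3}e^{-66p\gamma^2}\ge\frac1{24}e^{-66p\gamma^2}$.
\end{proof}

\subsection{Proof of Claim~\ref{claim:miss}}

Fix $c$ and $Q$, and let $q$ be the probability that a uniformly random hypothesis answers $Q$. Give each point of $\calX$ an independent uniform color from $[2k]$, and define hypotheses as follows.
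\begin{itemize}
\item The hypothesis $a$ is wrong exactly on the colors outside $[k+1]$.
\item For $j\in[k+1]$, the hypothesis $b_j$ is wrong exactly on the colors in $[k+1]\setminus\{j\}$.
\end{itemize}
Then $a$ has the same distribution as in the coin stage. Each $b_j$ is wrong on $k$ of the $2k$ colors, so taken alone it is a uniformly random hypothesis.

Every point is misclassified either by $a$ and none of the $b_j$, or by exactly $k$ of the $b_j$ and not by $a$. Averaging over $x\sim Q$ gives, for every coloring,
\[
k\,\loss_Q(a)+\sum_{j=1}^{k+1}\loss_Q(b_j)=k.
\]
The coefficients on the left sum to $2k+1$. So one of these hypotheses has loss at most $\frac{k}{2k+1}=\frac12-\frac1{4k+2}\le\frac12-\gamma$. In other words, whenever $a$ does not answer $Q$, some $b_j$ does. By the union bound,
\[
\Pr[a\text{ does not answer }Q]\le(k+1)q.
\]
This inequality concerns only the distribution of $a$, so it also holds in the coin stage. There the decoys are independent of $a$ and of each other. The probability that the stage misses $Q$ is therefore at most
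\[
(k+1)\,q\,(1-q)^N\le\frac{k+1}{N}\cdot Nq\,e^{-Nq}\le\frac{k+1}{eN}\le\frac{k+1}{2N}.
\]
This proves the claim.\qed

\subsection{Proof of Claim~\ref{claim:loss}}

Consider the following \emph{blind run} of $\calA$. In round $i$, reply to each query with the first hypothesis in $\calH^{(1)},\dots,\calH^{(i)}$ that answers it, and abort if there is none. Given the stages, this uses no labels except those in $S$. If the blind run does not abort, its replies are those of $\calW$, so it outputs $\calA^\calW(S)$.

Fix $x\in\calX$. With probability at least $1/2$, none of the $m$ sample points is $x$. Condition on any such sample points, on the random bits of $\calA$, and on the labels $c(y)$ for $y\ne x$. Three things remain random: the uniform label $c(x)$, the tuple $V$ of the $p$ columns at $x$, and the collection $U$ of all other columns. The collection $U$ is independent of $(c(x),V)$. Given $c(x)=\sigma$, the tuple $V$ has the product distribution $\mu_\sigma=P_\sigma^{\,p}$. The blind run is a function of $(U,V)$.

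\paragraph{The blind run usually finishes.}
Fix any value $v$ of $V$, and reveal $U$ one stage at a time. The first $i-1$ stages determine whether round $i$ is reached and which queries it contains. These queries put no weight on $x$. So whether $\calH^{(i)}$ answers one of them depends only on its columns away from $x$, which are fresh and have their original distribution. Each query is thus missed with probability at most $\frac1{2pt}$. There are at most $pt$ queries, so the run aborts with probability at most $1/2$.

Let $g_\sigma(v)$ be the probability over $U$ that the blind run on $(U,v)$ finishes and predicts $\sigma$ at $x$. We have shown that $g_{+1}(v)+g_{-1}(v)\ge1/2$ for every $v$.

\paragraph{A finished run often errs.}
Under our conditioning, $\calA^\calW(S)$ misclassifies $x$ with probability at least
\[
\frac12\sum_v\bigl(\mu_{+1}(v)g_{-1}(v)+\mu_{-1}(v)g_{+1}(v)\bigr)
\ge\frac14\sum_v\min_\sigma\mu_\sigma(v)\ge\frac{\rho^{2p}}8.
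\]
The last step is the Cauchy--Schwarz inequality:
\[
\rho^{2p}=\Bigl(\sum_v\sqrt{\mu_{+1}(v)\mu_{-1}(v)}\Bigr)^2
\le\Bigl(\sum_v\min_\sigma\mu_\sigma(v)\Bigr)\Bigl(\sum_v\max_\sigma\mu_\sigma(v)\Bigr)
\le2\sum_v\min_\sigma\mu_\sigma(v).
\]
Removing the conditioning, each $x$ is misclassified with probability at least $\rho^{2p}/16$. So the expected loss, averaged over $c$ and the stages, is at least $\rho^{2p}/16$. Some outcome of $c$ and the stages attains at least this average.\qed

\section{Trade-off between Parallelism and Total Work}\label{sec:tradeoff}

As in \cite{LWY24}, spending $R$ stages on each round lets the weak learner withstand many more queries.

\begin{theorem}\label{thm:tradeoff}
In the setting of Theorem~\ref{thm:main}, let $R$ be a positive integer. There is an instance with $|\calH|\le256\,(pR)^3t^{2/R}$ on which $\calA$ has expected loss at least $\frac1{24}\exp(-K_\gamma\,pR\gamma^2)$.
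\end{theorem}

\begin{proof}
Put $u=\lceil t^{1/R}\rceil\le2t^{1/R}$. Take the stage that the proof of Theorem~\ref{thm:main} uses for parallel complexity $(pR,u)$, and let $\rho$ be its overlap. Concatenating $R$ independent copies gives a stage with overlap $\rho^R$ and miss probability at most $(2pRu)^{-R}\le\frac1{2pt}$. Claim~\ref{claim:loss} gives expected loss at least $\rho^{2pR}/16$, with a class made of $c$ and $pR$ original stages. This loss and this class size are exactly the ones estimated in the proof of Theorem~\ref{thm:main} for $(pR,u)$.
\end{proof}

\paragraph{The trade-off of Lyu, Wu and Yang.}
Let $d,R\ge1$, and suppose $pR\le e^{d/12}$ and $t\le e^{Rd/12}$. Applying Theorem~\ref{thm:tradeoff} with $\lceil R\rceil\le2R$ gives $|\calH|\le2^{11}e^{5d/12}\le2^{12d}$ and loss at least $\exp(-O(pR\gamma^2+1))$. This is Theorem 8 of \cite{LWY24}. (The $+1$ is not displayed there, but it is needed, since random guessing has loss $1/2$.)

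\paragraph{The trade-off of da Cunha, H{\o}gsgaard and Larsen.}
Let $\gamma\le1/10$ and $d\ge13$. Suppose $\calA$ has expected loss at most $\eps$ on every instance of VC dimension at most $d$. Take $R=1+\lfloor20\ln(t)/d\rfloor$, so that $t^{1/R}\le e^{d/20}$. If $pR\le e^{d/20}$, the class in Theorem~\ref{thm:tradeoff} has size at most $256e^{d/4}\le2^d$, and so $24\eps\ge e^{-66pR\gamma^2}$. In all cases, therefore,
\[
p\Bigl(1+\frac{20\ln t}{d}\Bigr)\ge\min\Bigl\{e^{d/20},\ \frac{1}{66\gamma^2}\ln\frac1{24\eps}\Bigr\}.
\]
For $\eps=m^{-0.01}$ and large $m$, one of the following must then hold:
\[
p\ge\min\{e^{\Omega(d)},\ \Omega(\gamma^{-2}\ln m)\},\qquad
t\ge\exp(\exp(\Omega(d))),\qquad
p\ln t=\Omega(\gamma^{-2}d\ln m).
\]
For $d$ above an absolute constant, this is Theorem 1.2 of \cite{CHL24} in the model used here.

\appendix
\section{Weak Learners with Large Advantage}\label{app:large}

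The coins in \cite{LWY24} are correct with probability $\frac12+C_{\mathrm{bias}}\gamma$, and the constraints there force $C_{\mathrm{bias}}>7$. That construction is thus defined only for $\gamma<1/14$. To cover the whole stated range of Theorem~\ref{thm:lwy}, we apply Claim~\ref{claim:loss} to a second stage, modeled on \cite{KL24}.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\gamma>1/10$]
Put $\theta=\frac12-\gamma$, $\eta=e^{-2/\theta}$ and $s=\lceil\log_2(4pt)\rceil$. Let $Z$ contain each point of $\calX$ independently with probability $\eta$. The stage has $M=4^s<64p^2t^2$ hypotheses, which equal $c$ outside $Z$ and take independent uniform values on $Z$. Then $|\calH|\le pM+1\le64p^3t^2$. Both column distributions give every vector mass at least $\eta2^{-M}$, so $\rho\ge\eta$.

Fix $c$ and $Q$, and let $T=\{x:Q(x)>1/s\}$, a set of at most $s$ points. Given $Z$, the hypotheses are independent, and each is correct on all of $T$ with probability at least $2^{-s}$. So one of them is correct on $T$, except with probability at most $(1-2^{-s})^{M}\le e^{-2^s}\le2^{-s}$. Such a hypothesis has loss at most $Q(Z\setminus T)$.

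By convexity, $e^{2u/\theta}\le1+u/\eta$ for $u\in[0,1]$. Hence
\[
\Ex\bigl[e^{2sQ(Z\setminus T)/\theta}\bigr]
=\prod_{x\notin T}\bigl(1-\eta+\eta e^{2sQ(x)/\theta}\bigr)
\le\prod_{x\notin T}\bigl(1+sQ(x)\bigr)\le e^s.
\]
Markov's inequality gives $\Pr[Q(Z\setminus T)>\theta]\le e^{-s}\le2^{-s}$. The miss probability is therefore at most $2\cdot2^{-s}\le\frac1{2pt}$. By Claim~\ref{claim:loss}, some instance has expected loss at least
\[
\frac{\eta^{2p}}{16}=\frac1{16}\exp\Bigl(-\frac{8p}{1-2\gamma}\Bigr)\ge\frac1{16}\exp\Bigl(-\frac{800\,p\gamma^2}{1-2\gamma}\Bigr).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:half}
The constant in the exponent of Theorem~\ref{thm:lwy} cannot stay bounded as $\gamma\to1/2$. Fix $d$ large enough that $p=t=1$ is allowed, and take $\gamma>\frac12-\frac1m$. Consider the booster that queries the uniform distribution on $S$ and outputs the reply, which must be correct on all of $S$. By Sauer's lemma \cite{Sau72}, a class of VC dimension at most $D=d/c_{\mathrm{lb}}$ on $2m$ points has at most $(2m+1)^D$ members. A union bound over the members with loss above $m^{-1/2}$ shows that the expected loss is at most $m^{-1/2}+(2m+1)^De^{-\sqrt m}$. This tends to $0$ as $m$ grows, while $p\gamma^2+1\le5/4$.
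\end{remark}

\end{document}
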